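\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tg}{\widetilde{\nabla}}

\title{A Short Convergence Proof for Adaptive SAGA in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Jin, Zhou, Meng and Cheng stated an $\mathcal{O}(1/K)$ bound for SAGA with adaptive step-sizes on convex composite problems in an arbitrary norm. We give a short proof of a slightly stronger bound, with no variance bound and no Lyapunov function. It rests on two observations: in a covariance one may center the iterate instead of the gradient, and SAGA reads each stored gradient at most once. The original statement needs a correction, since it fails on a least-squares problem when the Barzilai--Borwein step-size drops sharply. We therefore assume that $L\eta_k$ never falls below a constant times the square of an earlier value, and show that this threshold is sharp up to the constant. The assumption is automatic for nondecreasing step-sizes, and for arbitrary step-sizes between $1/(18L)$ and $1/(9L)$.
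\end{abstract}

\section{Introduction}
Regularized empirical risk minimization leads to the composite finite-sum problem
\begin{equation}\label{problem}
\min_{x}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i\in[n]}f_i(x),
\end{equation}
where the losses $f_i$ are convex and $L$-smooth, $h$ is convex, and $[n]:=\{1,\dots,n\}$. We assume that a minimizer exists and fix one, $x^*$.

\paragraph{Variance reduction.}
SAGA \citep{defazio} solves Problem (\ref{problem}) with one new component gradient per iteration, which it corrects by a table of old ones. The usual analysis bounds the variance of this estimator, derives a recursion for the table, and balances the two in a Lyapunov function \citep{defazio,hofmann,khaled}. The recent short proofs of \citet{zhu} and \citet{fareed} also use Lyapunov functions, and concern linear convergence on smooth problems. Outside Euclidean geometry, \citet{dragomir} analyze Bregman SAGA without a composite term and with an interior minimizer.

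\paragraph{Adaptive VR methods.}
\citet{tan} brought the step-size of \citet{bb} (BB) to variance-reduced (VR) methods. \citet{xie} designed a version for SAGA, called SAGA-BB. Their main result (Theorem 1) states that, in any norm and with a Bregman divergence $V_d$, the averaged iterate satisfies
\begin{equation}\label{claim}
\E[F(\bar x_{K+1})]-F(x^*)\le\frac2K\Big[\frac n4\big(F(x_1)-F(x^*)\big)+\frac12F(x_1)+\alpha LV_d(x^*,x_1)\Big]
\end{equation}
when $\alpha>9$ and the step-sizes obey
\begin{equation}\label{range}
\frac1{\alpha L}\le\eta_k\le\frac1{9L}.
\end{equation}
The lower bound in (\ref{range}) is imposed in their proof. The term $\frac12F(x_1)$ changes when a constant is added to $F$, so one must either assume $F(x^*)\ge0$ or read it as $\frac12(F(x_1)-F(x^*))$.

Two steps of that proof are invalid. First, its variance lemma uses $\E\|X-\E X\|_*^2\le\E\|X\|_*^2$, which fails in general norms. If $X$ is uniform on the three permutations of $(-1,1,1)$, then $\|X\|_\infty=1$ but $\|X-\E X\|_\infty=4/3$. Second, it telescopes the terms $(V_d(x^*,x_k)-V_d(x^*,x_{k+1}))/\eta_k$, although $\eta_k$ may decrease.

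The closest later result is Theorem 3.6 of \citet{jin}, which avoids both steps. It enlarges the variance bound by a factor of four, forces the step-sizes to be nondecreasing, and again closes a Lyapunov recursion. In the present single-sample setting it requires $\eta_k\le1/(33L)$. This leaves a question: \textit{is there a direct proof of (\ref{claim}) that keeps the cap $1/(9L)$, and how far may the step-size fall?}

\subsection{Contribution}
We answer both parts of the question.
\begin{itemize}
\item We prove (\ref{claim}), with its middle term removed and its last term halved, for arbitrary norms and composite objectives (Theorem \ref{main}). Besides (\ref{range}) we assume
\begin{equation}\label{drop}
\eta_k\ge\tfrac92L\eta_j^2\qquad\text{for all }j\le k.
\end{equation}
This covers every nondecreasing sequence in the range (\ref{range}), which is the case the original telescoping handles. For $\alpha\le18$ it is no restriction at all.
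\item The proof consists of one inequality per iteration and a count of table entries. The gradient errors then cancel exactly. There is no variance lemma, table recursion or weighted potential, and $h$ is never evaluated at the table points.
\item We show that (\ref{claim}) does not follow from (\ref{range}) alone. It fails by an unbounded factor for SAGA-BB itself, in Euclidean space and with $h=0$. It also fails if $9/2$ in (\ref{drop}) is replaced by $10^{-4}$ (Theorem \ref{lower}).
\end{itemize}

\section{Algorithm}
Algorithm \ref{alg} is the adaptive scheme of \citet{xie}, with the Bregman proximal step of their Algorithm 3. We leave the step-size rule unspecified, since our upper bounds do not depend on it.

\begin{algorithm}[ht]
\caption{SAGA with adaptive step-sizes}\label{alg}
\textbf{Input}: number of iterations $K$, point $x_1\in\operatorname{dom}h$.\\
\textbf{Initialize}: $\phi_i^1=x_1$ for all $i\in[n]$; the table holds the gradients $\nabla f_i(\phi_i^1)$.
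\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Choose $\eta_k>0$ as a function of $i_1,\dots,i_{k-1}$.
\STATE Draw $i_k$ uniformly from $[n]$, independently of the past.
\STATE $y_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\phi_{i_k}^k)$
\STATE $\tg_k=y_k+\frac1n\sum_{i}\nabla f_i(\phi_i^k)$
\STATE $x_{k+1}=\arg\min_x\{\langle\tg_k,x\rangle+h(x)+V_d(x,x_k)/\eta_k\}$
\STATE Set $\phi_{i_k}^{k+1}=x_k$, and $\phi_i^{k+1}=\phi_i^k$ for $i\ne i_k$.
\ENDFOR
\STATE \textbf{return} $\bar x_{K+1}=\frac1K\sum_{k=1}^Kx_{k+1}$
\end{algorithmic}
\end{algorithm}

\textbf{The SAGA-BB step-size.}
Let $s_k=x_k-\phi_{i_k}^k$. SAGA-BB starts from a given $\eta_1$ and changes the step-size only when $k$ is a multiple of a period $m$, usually $m=n$. It then sets
\begin{equation}\label{bbrule}
\eta_k=\frac{\sum_j s_j^Ty_j}{\alpha\sum_j y_j^Ty_j}.
\end{equation}
We take the sums over the completed iterations $\max\{1,k-m\}\le j<k$, and keep the old step-size if the denominator vanishes.

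\section{Theory in General Norms}
We collect two standard inequalities and then state the results. The proofs are in the appendices.

\subsection{Preliminary}
\textbf{Norm Space and Notations.}
The variable lies in a finite-dimensional space $\mathbf E$ with norm $\|\cdot\|$, and gradients lie in $\mathbf E^*$ with the dual norm $\|\cdot\|_*$. The function $h$ is proper, closed and convex. For differentiable $g$, put
\[
V_g(x,u):=g(x)-g(u)-\langle\nabla g(u),x-u\rangle.
\]
We write $\E_k$ for expectation given $i_1,\dots,i_{k-1}$. All random variables below take finitely many values.

\medskip\noindent\textbf{Smoothness.}
Each $f_i$ is convex on $\mathbf E$ and satisfies $\|\nabla f_i(x)-\nabla f_i(u)\|_*\le L\|x-u\|$. As in \citet[Theorem 2.1.5]{nesterov},
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla f_i(x)-\nabla f_i(u)\|_*^2\le V_{f_i}(x,u)\le\frac L2\|x-u\|^2.
\end{equation}
This holds in every norm. The upper bound follows by integration. For the lower bound, let $\psi=V_{f_i}(\cdot,u)$ and minimize the right side of $0\le\psi(x+v)\le\psi(x)+\langle\nabla\psi(x),v\rangle+\frac L2\|v\|^2$ over $v$.

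\medskip\noindent\textbf{Bregman Divergence.}
The function $d:\mathbf E\to\mathbb R$ is continuously differentiable, and $V_d(x,u)\ge\frac12\|x-u\|^2$. The proximal step satisfies the three-point inequality \citep{chen}
\begin{equation}\label{three}
\langle\tg_k,x_{k+1}-x^*\rangle+h(x_{k+1})-h(x^*)\le\frac{V_d(x^*,x_k)-V_d(x^*,x_{k+1})-V_d(x_{k+1},x_k)}{\eta_k}.
\end{equation}
Indeed, the numerator equals $\langle\nabla d(x_{k+1})-\nabla d(x_k),x^*-x_{k+1}\rangle$, so (\ref{three}) is the optimality condition for $x_{k+1}$. We differentiate $d$ only at iterates and at their conditional means. The proofs therefore also cover the entropy on the simplex, with the constraint included in $h$, when the iterates have positive coordinates.

\subsection{Convergence Analysis}
Sampling error enters the analysis only through the covariance of $y_k$ and $x_{k+1}$. The proofs of \citet{xie} and \citet{jin} center the gradient, which can cost a factor of four in a general norm. Centering the iterate costs nothing.

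\begin{lemma}\label{cov}
(Covariance Bound). Let $y\in\mathbf E^*$ and $u\in\mathbf E$ be random vectors, possibly dependent. For every fixed $x\in\mathbf E$ and $\beta>0$,
\[
\E\langle\E y-y,u\rangle\le\frac1{2\beta}\E\|y\|_*^2+\beta\,\E V_d(u,x).
\]
\end{lemma}

The lemma combines Young's inequality with the fact that the mean minimizes expected Bregman divergence \citep{banerjee}. \citet{dragomir} use that fact for SAGA in the dual space. Applying it to the primal iterate is what lets us ignore the form of the proximal step. The covariance itself appears as a measure of noise in \citet{hanzely}.

\begin{theorem}\label{main}
(General Convex). Let $\alpha>9$, and let the step-sizes of Algorithm \ref{alg} satisfy (\ref{range}) and (\ref{drop}). Then
\[
\E[F(\bar x_{K+1})]-F(x^*)\le\frac1K\sum_{k=1}^K\E[F(x_{k+1})-F(x^*)]\le\frac1K\Big[\frac n2\big(F(x_1)-F(x^*)\big)+\alpha LV_d(x^*,x_1)\Big].
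\]
\end{theorem}

This implies (\ref{claim}). If $x_1$ is included in the average, the bracket gains $F(x_1)-F(x^*)$, and (\ref{claim}) still follows.

Under (\ref{range}) we have $\frac92L\eta_j^2\le\eta_j/2$. Hence (\ref{drop}) holds whenever the step-size stays at or above half of its running maximum. In particular, it holds for nondecreasing step-sizes with any $\alpha$, and for all step-sizes when $\alpha\le18$. For larger $\alpha$ it permits arbitrary variation between $1/(\alpha L)$ and $\sqrt2/(3\sqrt\alpha L)$.

The proof borrows from \citet{defazio} the use of the lower bound in (\ref{smooth}) in place of plain convexity. Our count of table entries is a pathwise, summed counterpart of the table recursion in that paper and in \citet{hofmann}.

\subsection{Strongly Convex Case}
Following \citet{xie}, we obtain a linear rate by restarting. Each run starts from the output of the previous one, with a fresh table.

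\begin{theorem}\label{restart}
(Restarting). Suppose that $F(x)-F(x^*)\ge\mu V_d(x^*,x)$ for all $x$, where $\mu>0$. Let each run satisfy the hypotheses of Theorem \ref{main} and have length $K\ge n+2\alpha L/\mu$. Then the output $w_\tau$ of run $\tau$ satisfies
\[
\E[F(w_\tau)]-F(x^*)\le2^{-\tau}\big(F(x_1)-F(x^*)\big).
\]
\end{theorem}

The length $K=n+6\alpha L/\mu$ chosen by \citet{xie} is thus sufficient. The growth condition is the inequality that their restart proof uses, and \citet{jin} assume it explicitly. It follows from generalized strong convexity, $V_f\ge\mu V_d$, when $V_d$ is symmetric. We do not claim that implication for asymmetric $V_d$.

\section{A Least-Squares Counterexample}
We now show that a condition such as (\ref{drop}) is needed. Let $n$ be even, and write $x=(t,z)\in\mathbb R\times\mathbb R^{n/2}$. Use the Euclidean norm, $d=\frac12\|\cdot\|^2$ and $h=0$, and take the $n$ components
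\begin{equation}\label{example}
f_{j,\sigma}(t,z)=\tfrac14\big(t+\sigma z^{(j)}\big)^2,\qquad j\in[n/2],\quad\sigma\in\{-1,+1\}.
\end{equation}
Then $L=1$, $F(t,z)=\frac14t^2+\frac1{2n}\|z\|^2$, $x^*=0$ and $F(x^*)=0$. Start at $x_1=(1,0)$. During the first pass, stale table entries push $z$ away from zero. The BB rule then selects a step-size too small to bring it back in time.

\begin{theorem}\label{lower}
(Lower Bound). Let $\alpha>9$ be an integer, let $1/\alpha\le\eta\le1/9$, and let $n\ge\max\{\alpha,16/\eta\}$ be a multiple of $8$. Run SAGA-BB on (\ref{example}) with $\eta_1=\eta$, $m=n$ and $K=\alpha n/4$. Then (\ref{range}) holds and the right side of (\ref{claim}) is at most $5/\alpha$, but
\[
\E[F(\bar x_{K+1})]-F(x^*)\ge\frac{\eta^2}{1536}.
\]
\end{theorem}

With $\eta=1/9$ and $n=\alpha\to\infty$, the right side of (\ref{claim}) tends to zero while the error does not. So no change of the numerical constants in (\ref{claim}) repairs it. More generally, (\ref{claim}) fails here whenever the smaller step-size $1/\alpha$ is below $L\eta^2/7680$, whereas Theorem \ref{main} allows it to be as small as $\frac92L\eta^2$. The quadratic threshold in (\ref{drop}) therefore has the right order at every scale $\eta$. The choice $\eta=1/10$, $n=\alpha=10^6$ rules out the constant $10^{-4}$.

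\section{Conclusion}
The convergence bound for adaptive SAGA in general norms follows from a covariance inequality and the fact that no table entry is read twice. The original statement is false without a restriction on falling step-sizes, and (\ref{drop}) is a restriction of the right order. We have not determined its best constant, nor the largest $\alpha$ for which it can be omitted.

\begin{thebibliography}{99}
\bibitem[Banerjee et~al.(2005)]{banerjee}
A.~Banerjee, X.~Guo, and H.~Wang. On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Transactions on Information Theory}, 51(7):2664--2669, 2005.

\bibitem[Barzilai and Borwein(1988)]{bb}
J.~Barzilai and J.~M. Borwein. Two-point step size gradient methods. \emph{IMA Journal of Numerical Analysis}, 8(1):141--148, 1988.

\bibitem[Chen and Teboulle(1993)]{chen}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

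\bibitem[Defazio et~al.(2014)]{defazio}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Dragomir et~al.(2021)]{dragomir}
R.-A. Dragomir, M.~Even, and H.~Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. arXiv:2104.09813, 2021.

\bibitem[Fareed and Lodhi(2026)]{fareed}
K.~Fareed and A.~Lodhi. Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.

\bibitem[Hanzely and Richt\'arik(2018)]{hanzely}
F.~Hanzely and P.~Richt\'arik. Fastest rates for stochastic mirror descent methods. arXiv:1803.07374, 2018.

\bibitem[Hofmann et~al.(2015)]{hofmann}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{Advances in Neural Information Processing Systems}, 2015.

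\bibitem[Jin et~al.(2026)]{jin}
C.~Jin, S.~Xu, B.~Xie, K.~Zhou, F.~Jia, J.~Cheng, and T.~Zeng. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai--Borwein step size. arXiv:2608.12009, 2026.

\bibitem[Khaled et~al.(2020)]{khaled}
A.~Khaled, O.~Sebbouh, N.~Loizou, R.~M. Gower, and P.~Richt\'arik. Unified analysis of stochastic gradient methods for composite convex and smooth optimization. arXiv:2006.11573, 2020.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Springer, 2004.

\bibitem[Tan et~al.(2016)]{tan}
C.~Tan, S.~Ma, Y.-H. Dai, and Y.~Qian. Barzilai-Borwein step size for stochastic gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Xie et~al.(2022)]{xie}
B.~Xie, C.~Jin, K.~Zhou, W.~Meng, and J.~Cheng. An adaptive incremental gradient method with support for non-Euclidean norms. arXiv:2205.02273, 2022.

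\bibitem[Zhu et~al.(2026)]{zhu}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{cov}}
Let $\bar u=\E u$. By Young's inequality and $\frac12\|u-\bar u\|^2\le V_d(u,\bar u)$,
\[
\E\langle\E y-y,u\rangle=\E\langle y,\bar u-u\rangle\le\frac1{2\beta}\E\|y\|_*^2+\beta\,\E V_d(u,\bar u).
\]
Moreover, $\E V_d(u,\bar u)=\E d(u)-d(\bar u)=\E V_d(u,x)-V_d(\bar u,x)\le\E V_d(u,x)$. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}
Write $\Delta_k=F(x_k)-F(x^*)$, $R_k=V_d(x^*,x_k)$, and
\[
G_i(x)=\frac1{2L}\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2,\qquad G=\frac1n\sum_iG_i.
\]

\textbf{One iteration.} By (\ref{smooth}),
\begin{align*}
f(x_{k+1})-f(x^*)&=\langle\nabla f(x_k),x_{k+1}-x^*\rangle+V_f(x_{k+1},x_k)-V_f(x^*,x_k)\\
&\le\langle\nabla f(x_k),x_{k+1}-x^*\rangle+LV_d(x_{k+1},x_k)-G(x_k).
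\end{align*}
Add (\ref{three}), and use $\nabla f(x_k)-\tg_k=\E_ky_k-y_k$ and $L\le1/(9\eta_k)$:
\[
\Delta_{k+1}+G(x_k)\le\frac{R_k-R_{k+1}}{\eta_k}+\langle\E_ky_k-y_k,x_{k+1}-x^*\rangle-\frac8{9\eta_k}V_d(x_{k+1},x_k).
\]
Under $\E_k$ the pairing with $x^*$ vanishes, and Lemma \ref{cov} with $\beta=8/(9\eta_k)$ gives
\begin{equation}\label{step}
\E_k\Delta_{k+1}+G(x_k)\le\frac{R_k-\E_kR_{k+1}}{\eta_k}+\frac{9\eta_k}{16}\E_k\|y_k\|_*^2.
\end{equation}

\textbf{Each entry is read at most once.} Since $\|a-b\|_*^2\le2\|a\|_*^2+2\|b\|_*^2$,
\[
\frac1{8L}\|y_k\|_*^2\le\frac12G_{i_k}(x_k)+\frac12G_{i_k}(\phi_{i_k}^k).
\]
The entry read at iteration $k$ is an initial entry or was written at an earlier iteration, and it is overwritten as soon as it is read. So $\sum_{k\le K}G_{i_k}(\phi_{i_k}^k)\le nG(x_1)+\sum_{k\le K}G_{i_k}(x_k)$ on every sample path. As $\E_kG_{i_k}(x_k)=G(x_k)$, we get
\begin{equation}\label{count}
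\frac1{8L}\sum_{k=1}^K\E\|y_k\|_*^2\le\frac n2G(x_1)+\sum_{k=1}^K\E G(x_k).
\end{equation}

\textbf{Summation.} Let $\gamma_k=\max\{\frac1{\alpha L},\frac92L\eta_1^2,\dots,\frac92L\eta_k^2\}$. It is known before $i_k$ is drawn, and $\gamma_k\le\eta_k$ by (\ref{range}) and (\ref{drop}). The left side of (\ref{step}) is nonnegative, so we may multiply the right side by $\eta_k/\gamma_k\ge1$:
\[
\E_k\Delta_{k+1}+G(x_k)\le\E_k\Big[\frac{R_k-R_{k+1}}{\gamma_k}+\frac1{8L}\|y_k\|_*^2\Big].
\]
Since $\gamma_k$ is nondecreasing and $R_k\ge0$, we have $\sum_{k\le K}(R_k-R_{k+1})/\gamma_k\le R_1/\gamma_1\le\alpha LR_1$. Take expectations, sum over $k$ and apply (\ref{count}). The terms $\E G(x_k)$ cancel, leaving
\[
\sum_{k=1}^K\E\Delta_{k+1}\le\frac n2G(x_1)+\alpha LR_1.
\]
Finally, $G(x_1)\le V_f(x_1,x^*)\le\Delta_1$, by (\ref{smooth}) and $-\nabla f(x^*)\in\partial h(x^*)$. The first inequality of the theorem is Jensen's. \qed

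\section{Proof of Theorem \ref{restart}}
Condition on the starting point $w$ of a run. By Theorem \ref{main} and the growth condition, the expected gap of its output is at most
\[
\frac1K\Big(\frac n2+\frac{\alpha L}\mu\Big)\big(F(w)-F(x^*)\big)\le\frac12\big(F(w)-F(x^*)\big).
\]
Induction on $\tau$ finishes the proof. \qed

\section{Proof of Theorem \ref{lower}}
Since $F(x_1)=1/4$ and $V_d(x^*,x_1)=1/2$, the right side of (\ref{claim}) equals $\frac1{2\alpha}+\frac1{\alpha n}+\frac4n\le\frac5\alpha$.

\textbf{The step-sizes.} Each component has the form $\frac12(a^Tx)^2$ with $\|a\|=1$. Thus $y_k=aa^Ts_k$ for the sampled $a$, and $s_k^Ty_k=y_k^Ty_k$. Rule (\ref{bbrule}) therefore returns $1/\alpha$ whenever its denominator is nonzero. This is the case at $k=n$, because $x_2=(1-\eta/2,0)$ gives $y_2\ne0$. Hence, on every path, $\eta_k=\eta$ for $k<n$ and $\eta_k=1/\alpha$ for $k\ge n$. In particular (\ref{range}) holds, and
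\[
\sum_{k=1}^K\frac{\eta_k}n\le\frac19+\frac14=\frac{13}{36}.
\]

\textbf{Early noise persists.} Write $x_k=(t_k,z_k)$. The estimator is unbiased and $\nabla f(t,z)=(t/2,z/n)$, so
\[
\E_kt_{k+1}=(1-\eta_k/2)t_k,\qquad z_{k+1}=(1-\eta_k/n)z_k+\xi_k\quad\text{with }\E_k\xi_k=0.
\]
As $z_1=0$, the $z$-part of $\bar x_{K+1}$ is $\sum_{k=1}^Kc_k\xi_k$, with deterministic coefficients
\[
c_k=\frac1K\sum_{l=k}^K\ \prod_{r=k+1}^l\Big(1-\frac{\eta_r}n\Big)\ge\frac{K-k+1}K\cdot\frac{23}{36}.
\]
For $k\le n/4<K/9$ this gives $c_k\ge\frac89\cdot\frac{23}{36}>\frac12$. The same holds if $x_1$ is included in the average, which changes the denominator to $K+1$. Martingale differences are orthogonal, so
\begin{equation}\label{orth}
\E F(\bar x_{K+1})\ge\frac1{2n}\sum_{k=1}^Kc_k^2\,\E\|\xi_k\|^2\ge\frac1{8n}\sum_{n/8<k\le n/4}\E\|\xi_k\|^2.
\end{equation}

\textbf{Early noise is large.} Fix $k$ with $n/8<k\le n/4$. Call $j$ untouched if neither $(j,+1)$ nor $(j,-1)$ was drawn before iteration $k$. At least half of the $n/2$ indices $j$ are untouched. For such a $j$, the two stored gradients have $z^{(j)}$-coordinates $\pm\frac12$, which have so far canceled in the table average. No other component involves $z^{(j)}$, so $z_k^{(j)}=0$. If $i_k=(j,\sigma)$ with $j$ untouched, it follows that
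\[
\xi_k^{(j)}=z_{k+1}^{(j)}=\tfrac12\sigma\eta(1-t_k).
\]
Hence $\E_k\|\xi_k\|^2\ge\eta^2(1-t_k)^2/8$. Since $k-1\ge n/8\ge2/\eta$, we have $\E t_k=(1-\eta/2)^{k-1}\le1/e$. Jensen's inequality now gives
\[
\E\|\xi_k\|^2\ge\frac{\eta^2}8\Big(1-\frac1e\Big)^2\ge\frac{\eta^2}{24}.
\]
The last sum in (\ref{orth}) has $n/8$ terms, so $\E F(\bar x_{K+1})\ge\eta^2/1536$. \qed

\section{Mini-Batches and Other Variants}
Small changes to Appendix \ref{app:main} give three further statements.

\textbf{Mini-batches.} Suppose that iteration $k$ draws a uniform subset $B_k\subseteq[n]$ of size $b$, lets $y_k$ be the average of its $b$ gradient differences, and overwrites those entries. Inequality (\ref{step}) is unchanged. Convexity of $\|\cdot\|_*^2$ gives
\[
\frac1{8L}\|y_k\|_*^2\le\frac1{2b}\sum_{i\in B_k}\big(G_i(x_k)+G_i(\phi_i^k)\big).
\]
The same count proves (\ref{count}), and hence Theorem \ref{main}, with $n/b$ in place of $n$.

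\textbf{Nondecreasing step-sizes.} In this case the cap can be raised to $1/(5L)$. Then $1/\eta_k-L\ge4L$, and Lemma \ref{cov} with $\beta=4L$ gives (\ref{step}) with $1/(8L)$ as its last coefficient. Summing directly and using (\ref{count}) yields the bound of Theorem \ref{main}.

\textbf{Step-sizes without condition (\ref{drop}).} Under (\ref{range}) alone, the last coefficient in (\ref{step}) is at most $1/(16L)$. Summing and using (\ref{count}) gives
\[
\sum_{k=1}^K\E\Delta_{k+1}\le\frac n4\Delta_1+\alpha LR_1+\E\sum_{k=2}^K\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)R_k.
\]
The last term is the one lost in the telescoping step of \citet{xie}. Theorem \ref{lower} shows that it cannot be dropped in general.

\end{document}
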